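# A turnpike without tracking in deep rectifier classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turnpike theorems for deep learning have relied on a running cost which pulls the hidden states toward a target. We show that standard classification training produces a turnpike by itself.

We consider the neural ODE $\dot{\mathbf x}=w\sigma(\mathbf x)+b$ with $\sigma(z)=\max\{z,az\}$, trained to global near-optimality with a terminal cross-entropy loss and weight decay on weights and biases. The dataset is any finite set of distinct points of $[0,1]^n$ with $m\ge2$ classes, and the width is at least $n+m+4$. The rescaled parameter norm equals $\kappa\log M$, where $M$ is the normalized margin, up to an error which is logarithmic in the data and independent of depth and width. For $a\le1/3$, which includes the ReLU, $\kappa=\sqrt2$. For $1/3<a<1$ and two classes, $\kappa=\sqrt{6a-1-a^2}/(2a)$.

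For $a\ne1/3$ we deduce an integral turnpike property. As the depth grows, all but a vanishing fraction of the layers approximately dilate the features, by means of an explicit matrix of rank two. For $a<1/3$ this matrix is a multiple of an orthogonal projection, whatever the number of classes. For $a>1/3$ the two classes collapse onto two rays at an explicit obtuse angle. These conclusions also hold for discrete residual networks.

**Contents.** 1. Introduction. 2. A roadmap to the classification problem. 3. Asymptotics of the parameter norm. 4. The turnpike without tracking. 5. From neural ODEs to ResNets. 6. Concluding remarks and outlook. Appendix A. Auxiliary results.

**Keywords.** Deep learning, neural ODEs, residual networks, cross-entropy, weight decay, turnpike property, neural collapse.

## 1. Introduction

Classification asks for a rule which assigns one of $m$ labels to any input, given $N$ labelled examples. A residual network (ResNet, [He et al., 2016]) builds such a rule by moving each input through a scheme such as

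$$\mathbf x^{k+1}=\mathbf x^k+w^k\sigma(\mathbf x^k)+b^k,\qquad k\in\{0,\dots,T-1\},\tag{1.1}$$

and applying an affine readout to the last state. Following [E, 2017], one may study instead the neural ODE

$$\dot{\mathbf x}(t)=w(t)\sigma(\mathbf x(t))+b(t),\qquad t\in(0,T),\tag{1.2}$$

whose horizon $T$ stands for the depth. The usual training objective is the cross-entropy of the outputs plus the squared norm of the parameters.

[Esteve et al., 2020] asked what becomes of the trained network as $T\to+\infty$, and gave two answers. If the training error has a reachable minimizer, the rescaled parameters converge along a subsequence to interpolating parameters of minimal norm. If a tracking term is added to the objective, then under a controllability estimate the states spend most of their time near a steady state. This is the *turnpike property*. The authors read it as saying that the first and last layers matter more than the middle ones, and point out that it is unclear whether this is so in ordinary training.

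Neither answer covers ordinary classification, where there is no tracking term and the cross-entropy has no minimizer. We show that the lack of a minimizer is itself a source of turnpike behavior. The margin has to diverge, and the cheapest way of making it diverge is rigid enough to determine most of the layers.

### 1.1. Our contributions

Let $\sigma(z)=\max\{z,az\}$ with $a\in[0,1)$, and set

$$\kappa:=\begin{cases}\sqrt2&\text{if }a\le 1/3,\\[2pt] \dfrac{\sqrt{6a-1-a^2}}{2a}&\text{if }a>1/3.\end{cases}\tag{1.3}$$

The results concern global near-minimizers, with penalized biases, distinct inputs in $[0,1]^n$, and width at least $n+m+4$. When $a>1/3$ we assume that there are two classes. No controllability hypothesis is needed.

1. In Theorem 3.1 we find the rescaled norm $\ell$ of the trained parameters up to a bounded error. It is $\kappa\log\log T$ for a fixed coordinate readout, and $\frac\kappa2\log(T\log T)$ for a trained and penalized readout. The error is $O(\log(2Nn/\delta))$, where $\delta$ is the separation of the inputs.

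2. In Theorem 4.1 we prove an integral turnpike property for $a\neq1/3$. Outside a fraction $O(1/\ell)$ of the layers, the features approximately undergo a pure dilation. If $a<1/3$, the weights there are close to a multiple of an orthogonal projection of rank two, for any number of classes.

3. The slope $a=1/3$ is a sharp threshold. Above it the turnpike changes, and each of the two classes collapses onto a single ray in the middle layers (Theorem 4.1).

4. In Theorem 5.1 we extend these conclusions to the ResNet (1.1).

The main new tool is a sharp, dimension-free bound on the speed at which a rectifier network can separate two points (Lemma 3.2), together with its stability (Lemma 4.1).

### 1.2. Introductory bibliographical overview

The turnpike approach to deep learning was developed further in [Faulwasser et al., 2021a, Esteve-Yagüe et al., 2022, Geshkovski and Zuazua, 2022]. Cross-entropy losses and early exits are treated in [Püttschneider and Faulwasser, 2024, Püttschneider et al., 2026]. All these turnpike results use a cost on the intermediate states. For a purely terminal cross-entropy, the revised version [Esteve-Yagüe et al., 2021] of [Esteve et al., 2020] bounds the training error by $O(T^{-r})$ for every $r<1$. Its description of the limit parameters requires a loss which attains its minimum.

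The closest work is [Boix-Adsera, 2025], which builds on the bottleneck rank of [Jacot, 2023]. It computes the cost of linear ResNets. For nonlinear ones with unpenalized biases, it places the leading term of the cost of representing a function between its Jacobian rank and its bottleneck rank. We borrow from it the shape of our competitor: an encoder, a low-dimensional amplifier and a decoder. Its lower bound differentiates the target function, so it gives no information on a finite dataset. In the nonlinear case it also concerns the optimal value rather than the structure of minimizers.

[Jacot and Kaiser, 2024] study bottlenecks in ResNets with damped skip connections through a "cost of identity". The function $F$ in Section 3 is a two-point quantity of that kind.

Deducing a turnpike from a storage function is classical [Grüne and Müller, 2016], and turnpikes which are steady only modulo a symmetry appear in [Faulwasser et al., 2021b]. Our task is to find the storage function.

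Experiments have revealed the collapse of classes [Papyan et al., 2020], a geometric progression of class separation across layers [He and Su, 2023], and aligned low-rank residual Jacobians [Li and Papyan, 2023]. Theorem 4.1 gives related statements, although the quantities measured are not identical. [Súkeník et al., 2025] prove last-layer collapse for deep ResNets with normalization layers, which (1.1) does not have.

### 1.3. Outline

Section 2 sets up the problem. Section 3 treats the norm, Section 4 the turnpike, and Section 5 discrete networks. Section 6 lists what remains open.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. For a vector $v$, we denote by $|v|$ its *entrywise* absolute value, and set $\hat v:=v/\|v\|$. The positive constants $c,C,C_0$, and those implicit in $O(\cdot)$ from Section 2 on, depend only on the slope $a$ and the weight decay $\alpha$.

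## 2. A roadmap to the classification problem

**Assumption 1.** *The inputs $\vec x_1,\dots,\vec x_N\in[0,1]^n$ are distinct. The labels $y_i$ lie in $\{1,\dots,m\}$, where $m\ge2$, and every label occurs. The width is $d\ge n+m+4$, and $\mathbf x_i(0)=(\vec x_i,0)\in\mathbb R^d$.*

**Assumption 2.** *The activation is $\sigma(z)=\max\{z,az\}$, applied entrywise, with $a\in[0,1)$. If $a>1/3$, then $m=2$.*

The data enter our estimates only through

$$K:=\log\frac{2Nn}{\delta},\qquad \delta:=\min\Big\{1,\min_{i\ne j}\|\vec x_i-\vec x_j\|\Big\}.$$

To absorb the bias, we set

$$X_i:=\begin{bmatrix}\mathbf x_i\\1\end{bmatrix},\qquad u:=\begin{bmatrix}w&b\\0&0\end{bmatrix},\qquad\text{so that}\qquad \dot X_i=u\,\sigma(X_i).$$

Two distinct vectors with last entry $1$ are linearly independent.

A readout is a matrix $\Theta\in\mathbb R^{m\times(d+1)}$ with rows $\Theta_k$. The training error is

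$$\phi:=\frac1N\sum_{i=1}^N\log\Big(1+\sum_{k\ne y_i}e^{-\langle\Theta_{y_i}-\Theta_k,X_i(T)\rangle}\Big).$$

Given $\alpha>0$, we consider two problems, both with $w,b\in L^2(0,T)$.

- **Fixed readout.** Here $\Theta=\Theta^0$ returns the last $m$ coordinates of $\mathbf x$, and $\mathcal J_T:=\phi+\alpha\int_0^T\|u\|^2\,dt$.
- **Trained readout.** Here $\Theta$ is optimized too, and $\mathcal J_T:=\phi+\alpha\int_0^T\|u\|^2\,dt+\alpha\|\Theta\|^2$.

**Definition 2.1.** A *trained network* is any choice of parameters with $\mathcal J_T\le\inf\mathcal J_T+1/T$.

The *margin* and, for $\Theta\ne0$, the *normalized margin* are

$$\gamma:=\min_i\min_{k\ne y_i}\langle\Theta_{y_i}-\Theta_k,X_i(T)\rangle,\qquad M:=\frac{\gamma}{\|\Theta\|}.$$

The definitions give

$$N^{-1}\log(1+e^{-\gamma})\le\phi\le me^{-\gamma}.\tag{2.1}$$

We measure the parameters by

$$\ell:=\Big(T\int_0^T\|u\|^2\,dt\Big)^{1/2}.$$

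This is their $L^2$-norm after the rescaling to $[0,1]$ used in [Esteve et al., 2020]. If $\ell>0$, we use the depth variable $s:=\ell t/T$ and the weights $W(s):=(T/\ell)\,u(t)$. With primes denoting derivatives in $s$,

$$X_i'=W\sigma(X_i)\quad\text{on }(0,\ell),\qquad\int_0^\ell\|W\|^2\,ds=\ell.\tag{2.2}$$

## 3. Asymptotics of the parameter norm

Set

$$L_T:=\begin{cases}\kappa\log\log T&\text{for the fixed readout},\\ \frac\kappa2\log(T\log T)&\text{for the trained readout}.\end{cases}$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. There are $C_0,C>0$ such that, for $T\ge e^{C_0K}$, every trained network has $M>0$ and satisfies*

$$|\ell-L_T|+|\ell-\kappa\log M|\le CK,\qquad\phi\le\frac{CK(L_T+K)}{T}.$$

**Discussion.** Grönwall's inequality, as used in [Esteve et al., 2020, Theorem 5.1], gives $\ell\ge\log M-CK$. Since $\kappa>1$, that bound is never sharp here.

To see why, take the ReLU. One active neuron can amplify one class at unit rate. But the biases are too expensive to move large features, so at least two different rays have to grow. The matrix $\mathrm{Id}_2/\sqrt2$ has unit norm and dilates a whole quadrant at rate $1/\sqrt2$. A quadrant has room for any number of classes. The theorem says that no time-dependent, nonlinear strategy does better when $a\le1/3$. When $a>1/3$, using negative coordinates does do better.

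**Idea of proof.** We construct a function $\Psi$ of two states which is at least $2\log M-C$ at the final time, and whose derivative is at most $(2/\kappa)\|u\|$. For acute pairs it is the logarithm of the area spanned. For obtuse pairs the area can grow too fast, and it has to be replaced. An explicit network gives the matching upper bound.

### 3.1. Proof of Theorem 3.1

#### 3.1.1. Preliminaries

Write $\sigma(z)=\mu z+\nu|z|$, where $\mu:=\frac{1+a}2$ and $\nu:=\frac{1-a}2$. Let $X,Y$ be linearly independent, with angle $\vartheta\in(0,\pi)$. Define

$$p:=\frac{\hat X+\hat Y}2,\quad q:=\frac{\hat X-\hat Y}2,\quad p^*:=\frac{\sigma(\hat X)+\sigma(\hat Y)}2,\quad q^*:=\frac{\sigma(\hat X)-\sigma(\hat Y)}2.$$

Then $p\perp q$, $\|p\|^2+\|q\|^2=1$, and $\tau:=\|p\|/\|q\|=\cot(\vartheta/2)$. Set

$$f_1:=\frac{\tau^2}{(\mu\tau+\nu)^2},\quad f_2:=\frac1{(\mu+\nu\tau)^2}\quad\text{if }\tau\le1,\qquad f_1=f_2:=1\quad\text{if }\tau\ge1.$$

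Let $F:=f_1+f_2\in[1,5]$ and $\beta_j:=2f_j/F$. Define $h\in C^1(0,+\infty)$ by $h(1)=0$ and

$$\tau\frac{dh}{d\tau}=\beta_1-\frac{2\tau^2}{1+\tau^2}.$$

Our storage function and its gradient with respect to the weights are

$$\Psi(X,Y):=\log\|X\|+\log\|Y\|+h(\tau),\qquad G:=\beta_1\frac{p\,p^{*\top}}{\|p\|^2}+\beta_2\frac{q\,q^{*\top}}{\|q\|^2}.$$

We also use the orthogonal projection $\Pi:=\hat p\hat p^\top+\hat q\hat q^\top$ onto $\operatorname{span}\{X,Y\}$, and the *separation*

$$\mathcal A(X,Y):=\|X\|\operatorname{dist}(Y,\mathbb R_+X)=\|X\|\|Y\|\sin\big(\min\{\vartheta,\pi/2\}\big).$$

**Lemma 3.1.** *We have $|\Psi-\log\mathcal A|\le C$. If $X'=\|X\|U$ and $Y'=\|Y\|V$, then*

$$\Psi'=\beta_1\frac{\langle p,U+V\rangle}{2\|p\|^2}+\beta_2\frac{\langle q,U-V\rangle}{2\|q\|^2}.\tag{3.1}$$

*In particular, $\Psi'=\langle G,W\rangle$ along (2.2).*

*Proof.* For $\tau\ge1$, integration gives $h=\log\frac{2\tau}{1+\tau^2}=\log\sin\vartheta$. For $\tau\le1$ we have $\beta_1\le C\tau^2$, so $h$ is bounded. This proves the first claim.

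Call $\xi_1,\xi_2$ the two fractions in (3.1). Then

$$r:=(\log\|X\|+\log\|Y\|)'=\langle\hat X,U\rangle+\langle\hat Y,V\rangle=2\|p\|^2\xi_1+2\|q\|^2\xi_2.$$

From $\hat X'=U-\langle\hat X,U\rangle\hat X$ and its analog for $Y$, we get $(\log\|p\|)'=\xi_1-r/2$ and $(\log\|q\|)'=\xi_2-r/2$. Therefore

$$\Psi'=r+(\beta_1-2\|p\|^2)(\xi_1-\xi_2)=\beta_1\xi_1+\beta_2\xi_2.$$

Along (2.2), homogeneity gives $U+V=2Wp^*$ and $U-V=2Wq^*$. ∎

**Lemma 3.2 (Two-point inequality).** *We have $\|G\|^2\le4/F$. More precisely:*

1. *If $\tau\ge1$, then $\|G\|^2+\|G-\Pi\|^2\le2$.*
2. *If $\tau$ lies in a compact set $I\subset(0,1)$, then $\|G\|^2\le4/F-c_I\big\|p-\tau|q|\big\|^2$, where $c_I>0$ depends only on $a$ and $I$.*

*Proof.* Since $p\perp q$,

$$\|G\|^2=\beta_1^2\frac{\|p^*\|^2}{\|p\|^2}+\beta_2^2\frac{\|q^*\|^2}{\|q\|^2}.\tag{3.2}$$

We bound this sum one coordinate at a time.

**Case 1: $\tau\ge1$.** Consider the positive definite form

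$$\mathcal Q(x,y):=\frac{(x+y)^2}{4\|p\|^2}+\frac{(x-y)^2}{4\|q\|^2}=\frac{x^2+y^2-2xy\cos\vartheta}{\sin^2\vartheta}.$$

With $z_k:=(\hat X_k,\hat Y_k)$, we have

$$\sum_k\mathcal Q(z_k)=2,\qquad\sum_k\mathcal Q(\sigma(z_k))=\|G\|^2,\qquad\sum_k\mathcal Q(z_k-\sigma(z_k))=\|G-\Pi\|^2.$$

It thus suffices to show that the $\mathcal Q$-inner product of $\sigma(z)$ and $z-\sigma(z)$ is nonnegative for all $z\in\mathbb R^2$.

It is zero if both entries of $z$ are nonnegative, and equals $a(1-a)\mathcal Q(z)$ if both are nonpositive. By symmetry, the remaining case is $z=(x,-y)$ with $x,y\ge0$. There it equals

$$\frac{(1-a)(ay^2+xy\cos\vartheta)}{\sin^2\vartheta},$$

which is nonnegative because $\cos\vartheta\ge0$.

**Case 2: $\tau<1$.** Put $g_1:=\mu\tau+\nu$, $g_2:=\mu+\nu\tau$, $A:=\tau^2g_1^{-4}$ and $B:=g_2^{-4}$. Then (3.2) reads

$$\|G\|^2=\frac4{F^2\|q\|^2}\big(A\|p^*\|^2+B\|q^*\|^2\big).$$

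Define

$$R(P,Q):=Ag_1\Big(\frac{\mu P^2}\tau+\nu Q^2\Big)+Bg_2\Big(\frac{\nu P^2}\tau+\mu Q^2\Big).$$

Expanding the squares shows that

$$R(P,Q)=A(\mu P+\nu Q)^2+B(\nu P+\mu Q)^2+\frac{(A+B)\mu\nu}\tau(P-\tau Q)^2.\tag{3.3}$$

As $\|p\|=\tau\|q\|$, we have $\sum_kR(p_k,|q_k|)=(Ag_1^2+Bg_2^2)\|q\|^2=F\|q\|^2$. Hence

$$\|G\|^2=\frac4F-\frac4{F^2\|q\|^2}\sum_ke_k,\qquad e_k:=R(p_k,|q_k|)-A(p_k^*)^2-B(q_k^*)^2.$$

Fix $k$, and write $P:=p_k$ and $Q:=|q_k|$.

If $|P|\le Q$, then $p_k^*=\mu P+\nu Q$ and $(q_k^*)^2=(\nu P+\mu Q)^2$. So $e_k$ equals the last term of (3.3).

If $|P|>Q$, then $\hat X_k$ and $\hat Y_k$ have the same sign, so $|p_k^*|\le|P|$ and $|q_k^*|\le Q$. Since $R$ is linear in $(P^2,Q^2)$,

$$e_k\ge c_1(P^2-Q^2)+c_2Q^2,\qquad c_1:=R(1,0)-A,\quad c_2:=R(1,1)-A-B.$$

By (3.3), $c_2>0$. A direct computation gives

$$c_1=\frac\nu\tau\Big(g_2^{-3}-A\big(1-(1+\mu)(1-\tau)\big)\Big).$$

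The weighted AM–GM inequality gives $g_1\ge\tau^\mu$, and Bernoulli's inequality gives $1-(1+\mu)(1-\tau)\le\tau^{1+\mu}$. The subtracted term is therefore at most $\tau^{3-3\mu}\le1$. Since $g_2<1$, it follows that $c_1>0$. Thus

$$e_k\ge\min\{c_1,c_2\}P^2\ge\tfrac14\min\{c_1,c_2\}(P-\tau Q)^2.$$

In both cases, $e_k$ is at least $(P-\tau Q)^2$ times a positive continuous function of $\tau\in(0,1)$. This concludes the proof. ∎

We next minimize $F$. Let $\omega:=\max\{0,\frac{1-\tau}{1+\tau}\}\in[0,1)$, and set

$$\omega_*:=0\quad\text{if }a\le\tfrac13,\qquad\omega_*:=\sqrt{\frac{3a-1}{a^2(3-a)}}\quad\text{if }a>\tfrac13.$$

Note that $\omega_*<1$, because $a^2(3-a)-(3a-1)=(1-a)^3$.

**Lemma 3.3.** *The minimum of $F$ is $\kappa^2$, and it is attained at $\omega=\omega_*$. If $a\ne1/3$, then $F-\kappa^2\ge c(\omega-\omega_*)^2$.*

*Proof.* In terms of $\omega$, we have $\sqrt{f_1}=\frac{1-\omega}{1-a\omega}$ and $\sqrt{f_2}=\frac{1+\omega}{1+a\omega}$. Hence

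$$F=2+\frac{2(1-a)\omega^2\big(1-3a+a^2(1+a)\omega^2\big)}{(1-a^2\omega^2)^2},$$

which settles the case $a\le1/3$. For $a>1/3$, we write the same expression as

$$F=\frac{6a-1-a^2}{4a^2}+\frac4{a^2}\Big(\frac{1-a}{1-a^2\omega^2}-\frac{3-a}4\Big)^2.$$

The bracket vanishes at $\omega_*>0$, and its modulus is at least $(1-a)a^2|\omega^2-\omega_*^2|$. ∎

By Lemmas 3.2 and 3.3, the matrix $\overline G:=\frac\kappa2G$ has norm at most $1$. We may thus define $\eta,\rho\ge0$ by

$$\eta^2:=1-\|\overline G\|^2,\qquad\rho^2:=\eta^2+\|W-\overline G\|^2.$$

**Proposition 3.1.** *Let $u$ be any control, and let $X,Y$ be the trajectories of two inputs in $[0,1]^n$. Suppose that $\langle e,X(T)\rangle\ge M/\sqrt2$ and $\langle e,Y(T)\rangle\le-M/\sqrt2$ for some $M>0$ and some unit vector $e$. Then*

$$0\le\int_0^\ell\rho^2\,ds\le2(\ell-\kappa\log M)+C\log(2n).$$

*Proof.* By Lemma 3.1,

$$\kappa\Psi'=2\langle\overline G,W\rangle=1+\|W\|^2-\rho^2.\tag{3.4}$$

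By (2.2), the integral of $\rho^2$ is therefore $2\ell$ minus $\kappa$ times the increment of $\Psi$. This is trivially true when $\ell=0$ as well.

Initially $\mathcal A\le n+1$. At the final time, both $\|X\|$ and $\operatorname{dist}(Y,\mathbb R_+X)$ are at least $M/\sqrt2$, so $\mathcal A\ge M^2/2$. The first claim of Lemma 3.1 concludes. ∎

If a network has normalized margin $M>0$, then every pair $X_i,X_j$ with $y_i\ne y_j$ satisfies this hypothesis. Indeed, take $e$ proportional to $\Theta_{y_i}-\Theta_{y_j}$, whose norm is at most $\sqrt2\|\Theta\|$. In particular,

$$\ell\ge\kappa\log M-CK.\tag{3.5}$$

The converse bound is proved in Appendix A.

**Proposition 3.2.** *Under Assumptions 1 and 2, for all $M_0\ge1$ and $T>0$ there is a control with $\ell\le\kappa\log M_0+CK$ whose normalized margin for the readout $\Theta^0$ is at least $M_0$.*

#### 3.1.2. Conclusion

*Proof of Theorem 3.1.* Write $L:=L_T$.

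**Part 1: competitors.** For the fixed readout, apply Proposition 3.2 with $M_0=\log(mT)$. By (2.1), this network has $\phi\le1/T$. Every trained network thus satisfies

$$T\mathcal J_T\le2+\alpha(L+CK)^2.\tag{3.6}$$

For the trained readout, take $M_0=\sqrt{T\log T}$, so that $L=\kappa\log M_0\in[\frac12\log T,2\log T]$. Use the positive multiple of $\Theta^0$ of norm $\log(mT)/M_0$. Then $\phi\le1/T$ and $T\|\Theta\|^2\le4\log T$. Every trained network thus satisfies

$$T\mathcal J_T\le\alpha(L^2+CKL).\tag{3.7}$$

In both cases $N\phi\le CN(\log T)^2/T$, which is at most $\frac12T^{-1/2}$ if $C_0$ is large. By (2.1), $\gamma\ge\frac12\log T$. Hence $M>0$ and (3.5) applies.

**Part 2: fixed readout.** We have $M=\gamma/\sqrt m$, so $\kappa\log M\ge L-CK$. By (3.6), $\ell\le L+CK$. Together with (3.5), this proves the first estimate. Subtracting $\alpha\ell^2$ from (3.6) gives the second.

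**Part 3: trained readout.** Write $M=M_0e^z$ and $\ell=\kappa\log M+\Delta$. Then

$$T\|\Theta\|^2=\frac{T\gamma^2}{M^2}\ge\frac L8e^{-2z},\qquad\ell^2\ge L^2+2L(\kappa z+\Delta).$$

Inserting these bounds in (3.7) yields

$$\frac{T\phi}{\alpha L}+\Big(\frac{e^{-2z}}8+2\kappa z\Big)+2\Delta\le CK.$$

The bracket is at least $|z|-C$, and $\Delta\ge-CK$ by (3.5). Hence $|z|$, $|\Delta|$ and $T\phi/L$ are all at most $CK$. ∎

## 4. The turnpike without tracking

For $a>1/3$ and a unit vector $v$, define

$$\lambda_1:=\frac{1-\omega_*}{1-a\omega_*},\qquad\lambda_2:=\frac{1+\omega_*}{1+a\omega_*},$$

$$W_v:=\frac{\lambda_1|v||v|^\top+\lambda_2vv^\top}\kappa,\qquad\zeta_\pm(v):=\frac{(1-\omega_*)|v|\pm(1+\omega_*)v}{\sqrt{2+2\omega_*^2}}.$$

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, let $a\ne1/3$, and let $T\ge e^{C_0K}$. Every trained network, for either readout, has the following properties.*

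**(i) Dilation.** *For every $i$,*

$$\int_0^\ell\Big\|W\sigma(\hat X_i)-\frac{\hat X_i}\kappa\Big\|^2ds\le CK.\tag{4.1}$$

**(ii) The case $a<1/3$.** *There are orthogonal projections $\Pi(s)$ of rank two such that, for every $i$,*

$$\int_0^\ell\Big(\Big\|W-\frac\Pi{\sqrt2}\Big\|^2+\|\hat X_i-\Pi\hat X_i\|^2+\|\hat X_i-\sigma(\hat X_i)\|^2\Big)ds\le CK.\tag{4.2}$$

*Moreover, $\int_0^\ell\min\{1,\|\Pi'\|^2\}\,ds\le CK$.*

**(iii) The case $a>1/3$, $m=2$.** *There are unit vectors $v(s)$ such that, for every $i$,*

$$\int_0^\ell\Big(\|W-W_v\|^2+\|\hat X_i-\zeta_\pm(v)\|^2\Big)ds\le CK,\tag{4.3}$$

*with the sign $+$ if $y_i=1$ and $-$ if $y_i=2$.*

**(iv) Geometric separation.** *If $y_i\ne y_j$, then for all $t\in[0,T]$,*

$$\Big|\log\mathcal A(X_i(t),X_j(t))-\frac2\kappa\int_0^t\|u\|\Big|\le CK.$$

*Estimates (4.1)–(4.3) also hold for any unseen input in $[0,1]^n$ which the network assigns to some class with normalized margin at least $\varepsilon M$, where $\varepsilon\in(0,1]$. In that case $K$ is replaced by $K+\log(1/\varepsilon)$.*

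The turnpike constrains the learned map on the whole space.

**Corollary 4.1.** *In case (ii), let $\Phi:\mathbb R^d\to\mathbb R^d$ be the flow map of (1.2) at time $T$, and set $E:=\exp\big(C(K+\sqrt{K\ell})\big)$. Then $\Phi$ is $ME$-Lipschitz, and every input within distance $1/E$ of $\vec x_i$ receives the label $y_i$. The third singular value of $D\Phi/M$ is at most $M^{-1/3}E$ almost everywhere.*

**Discussion.** The integrals above are bounded independently of $T$, while $\ell\to+\infty$. So each integrand exceeds a threshold $\varepsilon^2$ only on a fraction $CK/(\varepsilon^2\ell)$ of the layers. With a trained readout, this is informative once $T$ exceeds a power of $2Nn/\delta$. With a fixed readout, much larger horizons are needed.

The integrand of (4.1) is $\|X_i'-X_i/\kappa\|^2/\|X_i\|^2$. The turnpike therefore consists of states which are steady modulo dilation. In case (ii), a typical layer acts almost linearly on features that lie near a slowly moving plane. Its bias is also small, because $W$ is nearly symmetric and its last row vanishes. In case (iii), the angle between the classes is close to $\vartheta_*$, where $\cos\vartheta_*=-2\omega_*/(1+\omega_*^2)$. This angle opens from $\pi/2$ to $\pi$ as $a$ goes from $1/3$ to $1$.

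Exact minimizers have constant speed $\|u\|=\ell/T$, since otherwise a change of time would lower the cost. For them, (iv) says that the separation grows geometrically with depth, up to a factor independent of $T$.

Finally, for fixed data, Grönwall's inequality alone guarantees a robustness radius of order $M^{1-\sqrt2}$. Corollary 4.1 improves it to $M^{-o(1)}$.

### 4.1. Proofs

We first describe the pairs for which Lemma 3.2 is nearly an equality.

**Lemma 4.1.** *Let $a\ne1/3$, and let $X,Y$ be linearly independent.*

1. *If $a<1/3$, then $\|G-\Pi\|+\|\hat X-\sigma(\hat X)\|+\|\hat Y-\sigma(\hat Y)\|\le C\eta$.*
2. *If $a>1/3$ and $v:=\hat q$, then $\|\overline G-W_v\|+\|\hat X-\zeta_+(v)\|+\|\hat Y-\zeta_-(v)\|\le C\eta$.*

*In both cases $\|\overline G\sigma(\hat X)-\hat X/\kappa\|\le C\eta$, and likewise for $Y$.*

*Proof.* Lemmas 3.2 and 3.3 give

$$\eta^2\ge1-\frac{\kappa^2}F\ge c(\omega-\omega_*)^2.\tag{4.4}$$

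All the quantities to be estimated are bounded. We may therefore assume that $\eta$, and hence $|\omega-\omega_*|$, is small.

**Case 1: $a<1/3$.** Here $2\eta^2=2-\|G\|^2$. If $\tau\ge1$, then Lemma 3.2 gives $\|G-\Pi\|^2\le2\eta^2$. Moreover $\sigma(\hat X)-\hat X=(G-\Pi)^\top\hat X$, and the same holds for $Y$.

If $\tau<1$, put $r^2:=\|\hat X-\sigma(\hat X)\|^2+\|\hat Y-\sigma(\hat Y)\|^2$. By (3.2),

$$\beta_1^2+\beta_2^2-\|G\|^2=\frac{\beta_1^2}{\|p\|^2}\big(\|p\|^2-\|p^*\|^2\big)+\frac{\beta_2^2}{\|q\|^2}\big(\|q\|^2-\|q^*\|^2\big).$$

Since $\beta_j=1+O(\omega)$ and $\beta_1+\beta_2=2$, the left side is $2\eta^2+O(\omega^2)$. On the right, both coefficients are $2+O(\omega)$ and both brackets are $O(r)$. Twice the sum of the brackets is

$$2-\|\sigma(\hat X)\|^2-\|\sigma(\hat Y)\|^2\ge r^2,$$

because $z^2-\sigma(z)^2\ge(z-\sigma(z))^2$ for $z\in\mathbb R$. Hence $r^2\le2\eta^2+C\omega^2+C\omega r$, and (4.4) gives $r\le C\eta$. It follows that $\|G-\Pi\|\le C(\omega+r)\le C\eta$.

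The last claim follows from $\overline G=G/\sqrt2$ and $\Pi\hat X=\hat X$.

**Case 2: $a>1/3$.** Now $\tau=\tau_*+O(\eta)$, where $\tau_*:=\frac{1-\omega_*}{1+\omega_*}\in(0,1)$. The second part of Lemma 3.2 gives $p=\tau|q|+O(\eta)$. Thus $(p,q)$ is within $O(\eta)$ of

$$(p_0,q_0):=\frac{(\tau_*|v|,\,v)}{\sqrt{1+\tau_*^2}},\qquad\text{for which}\qquad p_0\pm q_0=\zeta_\pm(v).$$

Since $|p_0|\le|q_0|$ entrywise,

$$\frac{\sigma(\zeta_+)+\sigma(\zeta_-)}2=\Big(\mu+\frac\nu{\tau_*}\Big)p_0=\frac{p_0}{\lambda_1},\qquad\frac{\sigma(\zeta_+)-\sigma(\zeta_-)}2=(\mu+\nu\tau_*)q_0=\frac{q_0}{\lambda_2}.$$

As $\sigma$ is Lipschitz, $p^*=p/\lambda_1+O(\eta)$ and $q^*=q/\lambda_2+O(\eta)$. Also $\beta_j=2\lambda_j^2/\kappa^2+O(\eta)$. Consequently

$$\overline G=\frac{\lambda_1\hat p\hat p^\top+\lambda_2\hat q\hat q^\top}\kappa+O(\eta)=W_v+O(\eta),$$

and $\overline G(p^*\pm q^*)=(p\pm q)/\kappa+O(\eta)$. ∎

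*Proof of Theorem 4.1.* For $y_i\ne y_j$, we add the subscript $ij$ to the objects associated with $(X_i,X_j)$. Proposition 3.1 and Theorem 3.1 give

$$\int_0^\ell\rho_{ij}^2\,ds\le CK.\tag{4.5}$$

Both $\eta_{ij}$ and $\|W-\overline G_{ij}\|$ are at most $\rho_{ij}$. The last claim of Lemma 4.1 thus proves (i). From now on, number the samples so that $y_1=1$ and $y_2=2$.

**(ii)** Lemma 4.1 gives $\|W-\Pi_{ij}/\sqrt2\|+\|\hat X_i-\sigma(\hat X_i)\|\le C\rho_{ij}$. Take $\Pi:=\Pi_{12}$. Since $\Pi_{ij}\hat X_i=\hat X_i$,

$$\|\hat X_i-\Pi\hat X_i\|\le\|\Pi_{ij}-\Pi\|\le C(\rho_{ij}+\rho_{12}).$$

This proves (4.2).

For the pair $(X_1,X_2)$, let

$$S:=\frac{p^*p^\top}{\|p\|^2}+\frac{q^*q^\top}{\|q\|^2}.$$

Both vectors solve $X'=WSX$, and $S\Pi=S$. Hence $\Pi'=H+H^\top$, where $H:=(\mathrm{Id}-\Pi)WS$.

If $\omega\le1/2$, then $\|S\|\le C$. Indeed, $S=G^\top$ when $\tau\ge1$, and otherwise $\|p\|,\|q\|\ge c$. In this case $\|\Pi'\|\le C\|W-\Pi/\sqrt2\|\le C\rho_{12}$. If $\omega>1/2$, then $\rho_{12}\ge c$ by (4.4). In both cases $\min\{1,\|\Pi'\|\}\le C\rho_{12}$.

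**(iii)** Take $v:=v_{12}$. Lemma 4.1 gives $\|W-W_v\|\le C\rho_{12}$. Since $\omega_*>0$, the maps $\zeta_\pm$ act entrywise as bi-Lipschitz functions of one variable.

If $y_i=1$, then $\zeta_-(v_{i2})$ and $\zeta_-(v)$ are both within $C(\rho_{i2}+\rho_{12})$ of $\hat X_2$. A bound of the same form therefore holds for $\|v_{i2}-v\|$, and then for $\|\hat X_i-\zeta_+(v)\|$. If $y_i=2$, argue in the same way with the pair $(X_1,X_i)$.

**(iv)** We have $|\dot\Psi|\le\frac2\kappa\|u\|$ and $\int_0^T\|u\|\le\ell$. At $t=0$, $\Psi\le CK$. At $t=T$, $\Psi\ge2\log M-C\ge\frac2\kappa\ell-CK$. Integrating forward from $0$ gives the upper bound, and integrating backward from $T$ gives the lower bound.

For an unseen input, pair it with whichever of $X_1,X_2$ has a label different from its predicted one. Proposition 3.1, applied with $\varepsilon M$, then replaces (4.5), and the arguments above are unchanged. ∎

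*Proof of Corollary 4.1.* Put $r(s):=\|W-\Pi/\sqrt2\|$. By (4.2), $\int_0^\ell r\le C\sqrt{K\ell}$. By Theorem 3.1, $e^{\ell/\sqrt2}\le Me^{CK}$.

The operator norm of $W$ is at most $1/\sqrt2+r$, so Grönwall's inequality gives the Lipschitz bound. Moving a final state by less than $M/\sqrt2$ does not change its predicted label. This gives the second claim, after enlarging $C$.

The sum of the three largest singular values of $W$ is at most $\sqrt2+\sqrt3\,r$. Replace $\sigma$ in (1.2) by a mollification, whose derivative lies in $[0,1]$. The same quantity then bounds the logarithmic growth rate of three-dimensional volumes under the linearized flow. Hence the third exterior power of the Jacobian has operator norm at most $M^2E^3$.

The mollified flows converge to $\Phi$ locally uniformly, with bounded gradients. Minors of the gradient converge weakly-$*$ under such convergence [Dacorogna, 2008, Chapter 8], so the bound holds for $D\Phi$ almost everywhere. Its third singular value is thus at most $M^{2/3}E$. ∎

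## 5. From neural ODEs to ResNets

Let $T$ be an integer, and write (1.1) as $X^{k+1}=X^k+u^k\sigma(X^k)$. Replace $\int_0^T\|u\|^2\,dt$ by $\sum_k\|u^k\|^2$ in the definitions of $\mathcal J_T$ and $\ell$, and set $W^k:=(T/\ell)u^k$.

**Theorem 5.1.** *Under Assumptions 1 and 2, Theorem 3.1 holds for (1.1). If $a\ne1/3$, so do (4.1)–(4.3), with $\int_0^\ell ds$ replaced by $\frac\ell T\sum_{k=0}^{T-1}$.*

*Proof.* The competitors in Part 1 of the proof of Theorem 3.1 have discrete versions, by Remark A.1. Hence (3.6) and (3.7) hold. In particular, $\sum_k\|u^k\|^2\le C(\log T)^2/T$, which is small when $C_0$ is large.

We claim that, for $\|u\|\le c$,

$$\Psi\big(X+u\sigma(X),Y+u\sigma(Y)\big)=\Psi(X,Y)+\langle G,u\rangle+O(\|u\|^2).\tag{5.1}$$

The linear term is given by Lemma 3.1, so only the uniformity of the remainder is at stake. By homogeneity, we may take $X,Y$ to be unit vectors.

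If $\vartheta\le\pi/3$, the new pair is acute. It is the image of the old one under $\mathrm{Id}+uG^\top$, where $\|G\|\le\sqrt2$. Let the columns of $Z$ be an orthonormal basis of $\operatorname{span}\{X,Y\}$. The increment of $\Psi$ is then

$$\tfrac12\log\det\big(Z^\top(\mathrm{Id}+uG^\top)^\top(\mathrm{Id}+uG^\top)Z\big),$$

and (5.1) follows by expanding this $2\times2$ determinant.

If $\vartheta\ge\pi/3$, then $\|q\|\ge c$ along the segment joining the two pairs. There $\tau$ is bounded and Lipschitz in $(X,Y)$, while $\beta_1/\tau^2$ and $\beta_2$ are Lipschitz in $\tau$. By (3.1), the gradient of $\Psi$ is Lipschitz along the segment, and (5.1) follows again.

Summing (5.1) over the layers, and using the second equality of (3.4), gives Proposition 3.1 for sums. The additional error is $C\sum_k\|u^k\|^2\le C$. The rest of the proofs of Theorem 3.1 and of (4.1)–(4.3) uses only that proposition and pointwise inequalities. ∎

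## 6. Concluding remarks and outlook

For the rectifier networks considered here, cross-entropy and weight decay create a turnpike without any running cost. The data determine a portion of the network whose length, in the variable $s$, stays bounded as $T$ grows. The remaining layers amplify the features at a universal rate, using two dimensions.

### 6.1. Outlook

The following questions are not settled by our results.

1. **Location of the transients.** Our estimates are integral, not exponential. They do not exclude short transients in the interior, nor a slow drift of the plane.

2. **The limit classifier.** We prove that $\ell-\kappa\log M$ is bounded. We do not prove that it converges, nor that the normalized classifiers do.

3. **Large slopes.** For $a>1/3$ and $m\ge3$, our arguments only place the minimal cost of a margin $M$ between $\kappa\log M-CK$ and $\sqrt2\log M+CK$. At $a=1/3$ the minimum of $F$ is degenerate, and the rate in Theorem 4.1 may change.

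4. **Training algorithms.** Proposition 3.1 and Lemma 4.1 apply to any control. The estimates of Theorem 4.1 therefore hold for any algorithm which achieves $\ell\le\kappa\log M+CK$. Whether gradient descent does so is open.

## Appendix A. Auxiliary results

We build controls from finitely many *phases*, on each of which $u$ is constant. We call $\int\|u\|\,dt$ the *length*. Since (1.2) is linear in $u$, such a control can be run at constant speed on any interval $[0,T]$. This leaves the final states unchanged and makes $\ell$ equal to the length.

The next lemma sweeps a hyperplane across the data, in the spirit of [Ruiz-Balet and Zuazua, 2023].

**Lemma A.1.** *Suppose that one coordinate takes, on the samples, the values $z_1<\dots<z_r$ in $[-1,1]$, with gaps at least $\delta_0\in(0,1]$. Let $\mathbf g_1,\dots,\mathbf g_r$ be vectors of norm at most $2$, and set $\varepsilon:=c\delta_0/r$ with $c$ small enough.*

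*With length at most $4$ and at most $2r+1$ phases, one can add $\varepsilon\mathbf g_j$ to a block of other coordinates of every sample with value $z_j$. Only this block and the first coordinate are modified.*

*If the values are $Rz_j$ instead, and a further coordinate equals $R>0$ on all samples, the same holds with $R\varepsilon\mathbf g_j$.*

*Proof.* The piecewise linear interpolant of the points $(z_j,\mathbf g_j)$ is $\mathbf g_1+\sum_l\mathbf d_l(z-z_l)_+$, with $\|\mathbf d_l\|\le8/\delta_0$. For $z\ge z_1$,

$$(1-a)(z-z_l)_+=\sigma(z-z_l)-a\sigma(z-z_1)+a(z_l-z_1).$$

Hence $\mathbf g_j=\mathbf c_0+\sum_{l=1}^r\mathbf c_l\,\sigma(z_j-z_l)$, with $\sum_l\|\mathbf c_l\|\le Cr/\delta_0$.

Use the bias to shift the coordinate from $z$ to $z-z_1$, then to $z-z_2$, and so on. These shifts have total length at most $3$. After the $l$-th shift, apply for unit time the weights $\varepsilon\mathbf c_l$ from this coordinate to the block. Finally, add $\varepsilon\mathbf c_0$ with the bias. These writing phases have total length at most $1$.

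For the last statement, replace the biases by weights issuing from the coordinate equal to $R$, and use the homogeneity of $\sigma$. ∎

*Proof of Proposition 3.2.* Among the coordinates which are initially zero, we use two scratch coordinates, a two-dimensional *carrier*, and the $m$ outputs.

**Step 1: encoding.** If $\xi$ is uniform on the unit sphere of $\mathbb R^n$ and $e$ is a unit vector, then $\mathbb P(|\langle\xi,e\rangle|\le\epsilon)\le\epsilon\sqrt n$. By a union bound, there is $\xi$ such that the numbers $\langle\xi,\vec x_i\rangle/\sqrt n\in[-1,1]$ have gaps at least $\delta/(N^2n)$. Since $\sigma(\vec x_i)=\vec x_i$, one phase of length at most $1$ writes them into the first scratch coordinate.

By Lemma A.1, we then set the carrier of sample $i$ to $\varepsilon_1\mathbf g^{y_i}$, where $e^{-CK}\le\varepsilon_1\le1$ and

$$\mathbf g^y:=(1,y/m)\quad\text{if }a\le\tfrac13,\qquad\mathbf g^1:=(1,-\omega_*),\ \ \mathbf g^2:=(-\omega_*,1)\quad\text{if }a>\tfrac13.$$

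**Step 2: amplification.** On the carrier, use the weight $w_*:=\mathrm{Id}_2/\sqrt2$ if $a\le1/3$. If $a>1/3$, use $w_*:=W_v$ from Section 4, with $v=(1,-1)/\sqrt2$.

In both cases $\|w_*\|=1$, since $\lambda_1^2+\lambda_2^2=\kappa^2$ by Lemma 3.3. A direct computation gives $w_*\sigma(\mathbf g^y)=\mathbf g^y/\kappa$. For any $R\ge1$, a phase of length $\kappa\log(R/\varepsilon_1)$ thus brings the carrier to $R\mathbf g^{y_i}$.

**Step 3: decoding.** If $a\le1/3$, copy the second carrier coordinate into the second scratch coordinate, with length $1$. The first carrier coordinate equals $R$ on all samples. The last statement of Lemma A.1 therefore sets the outputs to $R\varepsilon_2\mathbf e_{y_i}$, where $\varepsilon_2=c/m^2$ and $(\mathbf e_y)$ is the canonical basis of $\mathbb R^m$. Choose $R:=\sqrt m\,M_0/\varepsilon_2$.

If $a>1/3$, add $\sigma(R\mathbf g^{y_i})$ to the two outputs, with length $\sqrt2$. The margin is $R(1+a\omega_*)$. Choose $R:=\sqrt2\,M_0$.

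Since $\|\Theta^0\|=\sqrt m$, the normalized margin is at least $M_0$ in both cases. The total length is at most $\kappa\log M_0+CK$. ∎

**Remark A.1 (Discrete version).** Let $1\le M_0\le T$ and $T\ge e^{C_0K}$. Lengthen Step 2 by $\kappa$, and call $\ell_0\le C\log T$ the new total length. There are at most $7N$ phases. Cut each of them into as few equal steps as possible of length at most $\Delta s:=\ell_0/(T-7N)$. This takes at most $T$ steps, and the remaining layers are set to zero.

Outside Step 2, no phase modifies a coordinate which it reads, so the Euler steps are exact. In Step 2, the inequality $\log(1+z)\ge z-z^2/2$ for $z\ge0$ shows that the logarithm of the gain drops by at most $\ell_0\Delta s\le1$. The added length compensates for this, and Step 3 works for any larger $R$. Finally, $\ell^2\le T\ell_0\Delta s$, so $\ell\le\ell_0+1$ when $C_0$ is large. Thus Proposition 3.2 holds for (1.1) in this range of $M_0$ and $T$.

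## References

[Boix-Adsera, 2025] Boix-Adsera, E. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149.

[Dacorogna, 2008] Dacorogna, B. *Direct Methods in the Calculus of Variations*, 2nd edition. Springer.

[E, 2017] E, W. A proposal on machine learning via dynamical systems. *Communications in Mathematics and Statistics*, 5(1):1–11.

[Esteve et al., 2020] Esteve, C., Geshkovski, B., Pighin, D., and Zuazua, E. Large-time asymptotics in deep learning. arXiv:2008.02491, version of August 2020.

[Esteve-Yagüe et al., 2021] Esteve-Yagüe, C., Geshkovski, B., Pighin, D., and Zuazua, E. Large-time asymptotics in deep learning. arXiv:2008.02491, version of March 2021.

[Esteve-Yagüe et al., 2022] Esteve-Yagüe, C., Geshkovski, B., Pighin, D., and Zuazua, E. Turnpike in Lipschitz-nonlinear optimal control. arXiv:2011.11091.

[Faulwasser et al., 2021a] Faulwasser, T., Hempel, A.-J., and Streif, S. On the turnpike to design of deep neural nets: explicit depth bounds. arXiv:2101.03000.

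[Faulwasser et al., 2021b] Faulwasser, T., Flaßkamp, K., Ober-Blöbaum, S., and Worthmann, K. A dissipativity characterization of velocity turnpikes in optimal control problems for mechanical systems. *IFAC-PapersOnLine*, 54(9):624–629.

[Geshkovski and Zuazua, 2022] Geshkovski, B. and Zuazua, E. Turnpike in optimal control of PDEs, ResNets, and beyond. *Acta Numerica*, 31. arXiv:2202.04097.

[Grüne and Müller, 2016] Grüne, L. and Müller, M. A. On the relation between strict dissipativity and turnpike properties. *Systems & Control Letters*, 90:45–53.

[He and Su, 2023] He, H. and Su, W. J. A law of data separation in deep learning. *Proceedings of the National Academy of Sciences*, 120.

[He et al., 2016] He, K., Zhang, X., Ren, S., and Sun, J. Deep residual learning for image recognition. *CVPR*, pages 770–778.

[Jacot, 2023] Jacot, A. Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*.

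[Jacot and Kaiser, 2024] Jacot, A. and Kaiser, A. Hamiltonian mechanics of feature learning: bottleneck structure in leaky ResNets. arXiv:2405.17573.

[Li and Papyan, 2023] Li, J. and Papyan, V. Residual alignment: uncovering the mechanisms of residual networks. *NeurIPS*.

[Papyan et al., 2020] Papyan, V., Han, X. Y., and Donoho, D. L. Prevalence of neural collapse during the terminal phase of deep learning training. *Proceedings of the National Academy of Sciences*, 117.

[Püttschneider and Faulwasser, 2024] Püttschneider, J. and Faulwasser, T. On dissipativity of cross-entropy loss in training ResNets. arXiv:2405.19013.

[Püttschneider et al., 2026] Püttschneider, J., Heilig, S., Fischer, A., and Faulwasser, T. Towards an optimal control foundation of early exits: turnpikes and ResNets. arXiv:2611.05120.

[Ruiz-Balet and Zuazua, 2023] Ruiz-Balet, D. and Zuazua, E. Neural ODE control for classification, approximation and transport. *SIAM Review*, 65. arXiv:2104.05278.

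[Súkeník et al., 2025] Súkeník, P., Lampert, C. H., and Mondelli, M. Neural collapse is globally optimal in deep regularized ResNets and transformers. Preprint.
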